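\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\square$}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A Sufficiently Anisotropic Common Gain Reduces Attitude Synchronization on $SO(3)$ to the Kuramoto Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the role of the gain matrices in the leader-follower attitude control law of Li, Feng and Tayebi when the undirected, connected communication graph has cycles. Suppose that all edge gains are positive multiples of one matrix with eigenvalues $a_1>a_2>a_3>0$, and let $\rho=(a_2+a_3)/(a_1+a_3)$. We prove that if $\rho$ is smaller than the spectral gap $\lambda_2$ of the normalized Laplacian, then the stable equilibria of the closed-loop system are exactly the local minima of the Kuramoto energy of the same graph, realized as rotations about one axis. This axis then synchronizes almost globally. For generic edge weights, the full attitudes synchronize almost globally if and only if the Kuramoto phases do. The condition $1/\lambda_2<1/\rho$ is sharp up to an additive constant: for every such matrix, the reduction fails on some graph with $1/\lambda_2<1/\rho+2$. As an application, when $\rho\le 3/8$, the minimum degree fraction that excludes stable undesired attitudes on unweighted graphs equals the critical connectivity of Kuramoto networks.
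\end{abstract}

\section{Introduction}

In attitude synchronization, several rigid bodies use measurements of their neighbors' relative orientations to reach a common orientation. Continuous feedback cannot stabilize an attitude globally \cite{bhat}, so the natural goal is almost global asymptotic stability\footnote{That is, stability together with convergence from all initial conditions outside a set of measure zero.}. Whether a gradient-type control law attains this goal depends on the communication graph. Since $SO(3)$ is not simply connected, a long cycle of agents can wind around the group and remain there \cite{markdahl}.

Li, Feng and Tayebi \cite{li} proved almost global asymptotic stability of a leader-follower control law on undirected trees. Their law assigns to each edge a positive definite gain matrix with three distinct eigenvalues. Later extensions treat time-varying references \cite{li2} and velocity-free designs \cite{afshari}, again on acyclic graphs. On arbitrary connected graphs, almost global consensus has been obtained by replacing the trace potential with a reshaped function of the geodesic distance \cite{tron}. It also holds on other state spaces, such as spheres of dimension at least two \cite{sphere} and suitable Stiefel manifolds \cite{mcraeboumal}. For a trace potential on $SO(3)$ itself, the best spectral guarantee that we know is due to Ling \cite{ling}. Applied to orthonormal two-frames in $\mathbb{R}^3$, which corresponds to the gain $\diag(1,1,0)$, it excludes undesired local minima when the condition number of the Laplacian is below about $1.114$.

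Much more is known for the Kuramoto model on the circle. There, a condition number below $2$ suffices \cite{rakoto,mcrae}, and so does a minimum degree of $3(N-1)/4$ on $N$ vertices \cite{kst}. The exact critical degree fraction $\mu_0=0.6929\ldots$ was recently determined in \cite{okeeffe1,okeeffe2}. Kuramoto equilibria give equilibria on $SO(3)$, by rotating all bodies about one axis, and the stability of such twisted states was studied in \cite{deville}. However, $SO(3)$ can have other stable configurations, so that guarantees for the circle do not transfer directly.

In this paper, we ask what the eigenvalues of the gain matrices in \cite{li} can achieve when the graph has cycles. On a tree, their values have no effect on almost global stability. We show that on a general connected graph, with a common gain matrix, one ratio $\rho$ of these eigenvalues should be compared with the spectral gap $\lambda_2$. When $\rho<\lambda_2$, the stable equilibria on $SO(3)$ coincide with those on the circle (Theorem~\ref{th1}). Such a gain exists for every connected graph. The threshold for $1/\lambda_2$ is sharp up to an additive constant $2$, and neither the anisotropy nor the use of a common matrix can be dropped (Theorem~\ref{th2}). With the fixed gain $\diag(7,2,1)$, the constants $2$, $3/4$ and $\mu_0$ carry over to heterogeneous rigid bodies, the last one as a threshold for the existence of stable undesired equilibria.

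Section~\ref{sec2} fixes the notation and recalls the facts used about graphs. Section~\ref{sec3} describes the closed-loop system. Section~\ref{sec4} proves the reduction and its sharpness. Section~\ref{sec5} applies it to specific classes of graphs, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
The standard basis of $\mathbb{R}^3$ is $e_1,e_2,e_3$. The matrix $x^\times$ is defined by $x^\times y=x\times y$, and satisfies
\begin{equation}\label{cross}
x^\times y^\times=yx^\top-(x^\top y)I_3 .
\end{equation}
For $M\in\mathbb{R}^{3\times3}$, the vector $\psi(M)$ is defined by $\psi(M)^\times=\frac12(M-M^\top)$. The rotation by the angle $\theta$ about the unit vector $u$ is
\[
\mathcal{R}(\theta,u)=I_3+\sin(\theta)u^\times+(1-\cos\theta)(u^\times)^2,
\]
and $Z_k=\mathcal{R}(\pi,e_k)$. A symmetric matrix $A\in\mathbb{R}^{3\times 3}$ is \emph{admissible} if its eigenvalues satisfy $a_1>a_2>a_3>0$. We then write $m_k=\tr(A)-a_k$, so that $m_1<m_2<m_3$, and
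\begin{equation}\label{rho}
\rho=\rho(A)=\frac{m_1}{m_2}=\frac{a_2+a_3}{a_1+a_3},\qquad \frac{a_2}{a_1}<\rho<1 .
\end{equation}
A \emph{second-order point} of a smooth function is a critical point at which the Hessian is positive semidefinite. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Graph Theory}
Throughout, $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is a simple, undirected, connected graph on $\mathcal{V}=\{1,\ldots,N\}$, $N\ge2$. Its weights $w_{ij}=w_{ji}$ are positive on the edges and zero elsewhere. It is \emph{unweighted} if all edge weights equal $1$. A sum over $\{i,j\}$ counts each edge once, and a sum over $i,j$ counts it twice.

Let $W=[w_{ij}]$, $d_i=\sum_jw_{ij}$ and $D=\diag(d_1,\ldots,d_N)$. The normalized Laplacian $\Delta=I_N-D^{-1}W$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$, and $\lambda_N>1$ because $\tr(\Delta)=N$. It acts componentwise on families $x=(x_i)$ of vectors and is self-adjoint for $\langle x,y\rangle_d=\sum_id_ix_i^\top y_i$. One has $\langle x,\Delta x\rangle_d=\sum_{\{i,j\}}w_{ij}\|x_i-x_j\|^2$ and
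\begin{equation}\label{gap}
\|\Delta x\|_d^2\ge\lambda_2\langle x,\Delta x\rangle_d,\qquad
\langle x,\Delta x\rangle_d\ge\lambda_2\|x-\bar x\|_d^2,
\end{equation}
where $\bar x=\sum_id_ix_i/\sum_id_i$.

The \emph{Kuramoto energy} of $\mathcal{G}$ is
\[
K(\theta)=\sum_{\{i,j\}}w_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr),\qquad\theta\in(\mathbb{R}/2\pi\mathbb{Z})^N .
\]
It is invariant under a common phase shift, and we normalize its critical points by $\theta_1=0$. The Kuramoto model $\dot\theta=-\nabla K(\theta)$ is \emph{globally synchronizing} if all phase differences tend to zero from almost every initial condition. The following known results are used only in the second item of Theorem~\ref{th2} and in Section~\ref{sec5}.
\begin{enumerate}
\item[(K1)] If the ratio of the largest to the smallest nonzero eigenvalue of $\Delta$, or of $D-W$, is less than $2$, then $\theta=0$ is the only second-order point of $K$. For every $\epsilon>0$, there is an unweighted regular graph with $\lambda_N\le(2+\epsilon)\lambda_2$ on which $K$ has a nonzero local minimum \cite[Theorems 2.1 and 3.5]{mcrae}.
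\item[(K2)] There is an algebraic number $\mu_0=0.6929077\ldots$ such that $\theta=0$ is the only local minimum of $K$ on every unweighted graph of minimum degree at least $\mu_0(N-1)$ \cite[Theorem 1(a)]{okeeffe2}. The proof is computer-assisted. No smaller number has this property \cite{okeeffe1}.
\end{enumerate}

\section{Problem formulation}\label{sec3}

The attitude $R_i\in SO(3)$ and the body-frame angular velocity $\omega_i$ of the $i$-th rigid body obey
\begin{equation}\label{plant}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i ,
\end{equation}
where the inertia matrices $J_i=J_i^\top>0$ are arbitrary. Only body $1$ knows the constant desired attitude $R_0$. The control law of \cite{li} is
\begin{equation}\label{control}
\tau_i=-k_0\psi(A_{i,0}R_0^\top R_i)-k_R\sum_{j:\{i,j\}\in\mathcal{E}}\psi(A_{i,j}R_j^\top R_i)-k_\omega\omega_i,
\end{equation}
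where $k_0,k_R,k_\omega>0$, the matrices $A_{1,0}$ and $A_{i,j}=A_{j,i}$ are admissible, and $A_{i,0}=0$ for $i\ne1$. For $R=(R_1,\ldots,R_N)$, define
\[
U(R)=\sum_{\{i,j\}\in\mathcal{E}}\tr\bigl(A_{i,j}(I_3-R_j^\top R_i)\bigr),\qquad
\Phi(R)=\frac{k_0}{2}\tr\bigl(A_{1,0}(I_3-R_0^\top R_1)\bigr)+\frac{k_R}{2}U(R).
\]
Then \eqref{control} reads $\tau=-\nabla\Phi(R)-k_\omega\omega$, with the gradient expressed in the body frames. The equilibria are the points $(R,0)$ with $\nabla\Phi(R)=0$. The \emph{desired equilibrium} is the one with $R_i=R_0$ for all $i$. The second derivative of $U$ at $t=0$ along $R_i(t)=\exp(t\xi_i^\times)R_i$ is
\begin{equation}\label{hess}
H(\xi)=-\sum_{\{i,j\}\in\mathcal{E}}\tr\Bigl(A_{i,j}R_j^\top\bigl[(\xi_i^\times)^2+(\xi_j^\times)^2-2\xi_j^\times\xi_i^\times\bigr]R_i\Bigr).
\end{equation}

The function $U$ is invariant under a common left rotation. In the coordinates $R_0^\top R_1$ and $(R_1^\top R_i)_{i\ge2}$, the two terms of $\Phi$ therefore depend on separate variables. The first term is a quadratic form with distinct eigenvalues on the unit quaternions, so its only second-order point is $R_1=R_0$. This gives the following property.
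\begin{enumerate}
\item[(P)] $R$ is a second-order point (respectively, a local minimum) of $\Phi$ if and only if $R_1=R_0$ and $R$ is a second-order point (respectively, a local minimum) of $U$.
\end{enumerate}

Our objective is to determine the stable equilibria, and the limits of almost all trajectories, without assuming that $\mathcal{G}$ is a tree. Except in Lemma~\ref{le1} and in the last item of Theorem~\ref{th2}, the edges share one admissible matrix $A$:
\begin{equation}\label{common}
A_{i,j}=w_{ij}A .
\end{equation}
Let $v$ be a unit eigenvector of $A$ for its largest eigenvalue. We call $R$ \emph{aligned} if $R_1v=\cdots=R_Nv$. When studying $U$, we conjugate all attitudes by a fixed rotation so that $A=\diag(a_1,a_2,a_3)$ and $v=e_1$.

\section{Main result}\label{sec4}

\subsection{Reduction to the Kuramoto Energy}

Four lemmas are needed for the first theorem. The first one passes from the dynamics to the potential. It is the standard \L ojasiewicz argument \cite{haraux,absil}, which we include because of the gyroscopic terms.

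\begin{lemma}\label{le1}
For any admissible gains, every trajectory of \eqref{plant}--\eqref{control} converges to an equilibrium $(R^*,0)$. For almost every initial condition, $R^*$ is a second-order point of $\Phi$. An equilibrium $(R^*,0)$ is Lyapunov stable if and only if $R^*$ is a local minimum of $\Phi$.
\end{lemma}

\begin{proof}
Let $J=\diag(J_1,\ldots,J_N)$, $\nu=\|\omega\|+\|\nabla\Phi\|$ and
\[
V_\epsilon=\Phi+\tfrac12\omega^\top J\omega+\epsilon\,\omega^\top J\nabla\Phi .
\]
Since $\dot V_0=-k_\omega\|\omega\|^2$, the compact sublevel sets of $V_0$ are forward invariant. Fix one whose level exceeds $\max\Phi$. On this set, $\frac{d}{dt}(\omega^\top J\nabla\Phi)\le-\|\nabla\Phi\|^2+C\|\omega\|\nu$. Hence $\dot V_\epsilon\le-c\nu^2$ for each small $\epsilon>0$. Both the speed of the trajectory and $\|dV_\epsilon\|$ are at most $C\nu$. By the \L ojasiewicz inequality for the analytic function $V_\epsilon$, each equilibrium $z^*=(R^*,0)$ has a neighborhood $\mathbb{B}$ on which
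\begin{equation}\label{loj}
|V_\epsilon-\Phi(R^*)|^{1-\kappa}\le C\nu
\end{equation}
for some $\kappa\in(0,1)$. Thus $\frac{d}{dt}(V_\epsilon-\Phi(R^*))^\kappa\le-c\nu$ in $\mathbb{B}$ whenever $V_\epsilon>\Phi(R^*)$. Consequently, an arc of trajectory that starts at $z$, lies in $\mathbb{B}$ and satisfies $V_\epsilon\ge\Phi(R^*)$ has length at most $C(V_\epsilon(z)-\Phi(R^*))^\kappa$.

By LaSalle's principle, every trajectory accumulates at an equilibrium $z^*$, and $V_\epsilon$ decreases to $\Phi(R^*)$. The length bound then gives convergence to $z^*$.

If $R^*$ is a local minimum, then $\|\nabla\Phi\|^2\le C(\Phi-\Phi(R^*))$ near $R^*$. For small $\epsilon$ it follows that $V_\epsilon\ge\Phi(R^*)$ near $z^*$, and the length bound gives stability. If $R^*$ is not a local minimum, there are initial conditions arbitrarily close to $z^*$ with $V_0<\Phi(R^*)$. By \eqref{loj}, all equilibria in $\mathbb{B}$ have potential $\Phi(R^*)$. These trajectories therefore converge to points outside $\mathbb{B}$, and $z^*$ is unstable.

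Finally, suppose that the Hessian $\mathbf{H}$ of $\Phi$ at a critical point has a negative eigenvalue. The linearized system is $J\ddot r+k_\omega\dot r+\mathbf{H}r=0$. The symmetric matrix $s^2J+sk_\omega I_{3N}+\mathbf{H}$ is positive definite for large $s$, so it is singular for some $s>0$. The linearization thus has a positive eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, the forward trajectories that remain in a small neighborhood of this equilibrium lie in a null set. Countably many such neighborhoods cover all equilibria of this type, and the preimages of null sets under the flow at integer times are null. This proves the remaining claim.
\end{proof}

The next lemma is the main step. Its test variations are those used for consensus on spheres in \cite{sphere}, and earlier for harmonic maps into spheres in \cite{leung}. On $SO(3)$ they do not give a negative second variation by themselves. We combine them with the torque balance and the spectral gap.

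\begin{lemma}\label{le2}
If $\rho<\lambda_2$, then every second-order point of $U$ is aligned.
\end{lemma}

\begin{proof}
Let $R$ be a second-order point, and put
\[
x_i=R_ie_1,\qquad s_{ij}=1-x_i^\top x_j\ge0,\qquad f_{ij}=\tr\bigl(A(I_3-R_i^\top R_j)\bigr).
\]

We first use the Hessian. For $k=1,2,3$, let $\xi^k_i=x_i\times e_k$. By \eqref{cross},
\[
\sum_{k}(y\times e_k)^\times(x\times e_k)^\times=-(x^\top y)I_3-yx^\top .
\]
The sum over $k$ of the square bracket in \eqref{hess} is therefore $-(2s_{ij}I_3+x_ix_i^\top+x_jx_j^\top-2x_jx_i^\top)$. Since $R_i^\top x_i=R_j^\top x_j=e_1$, the edge $\{i,j\}$ contributes
\[
w_{ij}\bigl(2s_{ij}\tr(AR_j^\top R_i)+2a_1x_i^\top x_j-2a_1\bigr)=2w_{ij}s_{ij}(m_1-f_{ij})
\]
to $\sum_kH(\xi^k)$. As this sum is nonnegative,
\begin{equation}\label{second}
\sum_{i,j}w_{ij}s_{ij}f_{ij}\le m_1\sum_{i,j}w_{ij}s_{ij}=m_1\langle x,\Delta x\rangle_d .
\end{equation}

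We now use the gradient. Fix $i$, and let $\mathbb{E}_i$ denote the average over $j$ with weights $w_{ij}/d_i$. Write $R_i^\top R_j=\mathcal{R}(\vartheta,u)$ and $\sigma=\sqrt{1-\cos\vartheta}\,u$, where $\sigma$ depends on $j$. The symmetric part of $R_i^\top R_j$ is $(1-\|\sigma\|^2)I_3+\sigma\sigma^\top$. Hence
\begin{equation}\label{edge}
s_{ij}=\sigma_2^2+\sigma_3^2,\qquad f_{ij}=\sum_km_k\sigma_k^2\ge m_2(\rho\sigma_1^2+s_{ij}).
\end{equation}
Let $B=\mathbb{E}_i[R_i^\top R_j]$. The vanishing of the gradient at $i$ says that $AB^\top$ is symmetric. Thus $a_1B_{k1}=a_kB_{1k}$ for $k=2,3$, and
\[
B_{k1}=\frac{a_k}{a_1+a_k}(B_{k1}+B_{1k})=\frac{2a_k}{a_1+a_k}\,\mathbb{E}_i[\sigma_1\sigma_k].
\]
By \eqref{rho}, one has $4a_k^2/(a_1+a_k)^2\le a_k/a_1\le\rho$. Moreover, $(\Delta x)_i=R_i(e_1-Be_1)$ and $1-B_{11}=\mathbb{E}_i[s_{ij}]$. Jensen's inequality and \eqref{edge} give
\begin{equation}\label{first}
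\|(\Delta x)_i\|^2=(1-B_{11})^2+B_{21}^2+B_{31}^2
\le\mathbb{E}_i\bigl[s_{ij}^2+\rho\sigma_1^2s_{ij}\bigr]\le\frac{1}{m_2}\mathbb{E}_i[s_{ij}f_{ij}].
\end{equation}

Multiplying \eqref{first} by $d_i$, summing over $i$, and using \eqref{gap} and \eqref{second}, we obtain
\[
\lambda_2\langle x,\Delta x\rangle_d\le\|\Delta x\|_d^2\le\rho\,\langle x,\Delta x\rangle_d .
\]
Since $\rho<\lambda_2$, it follows that $\langle x,\Delta x\rangle_d=0$. The graph is connected, so $x_1=\cdots=x_N$.
\end{proof}

The converse requires that tilting the common axis cannot destabilize a stable Kuramoto state.

\begin{lemma}\label{le3}
Let $\rho<\lambda_2$. The configuration $R_i=\mathcal{R}(\theta_i,v)$, $i\in\mathcal{V}$, is a second-order point (respectively, a local minimum) of $U$ if and only if $\theta$ is a second-order point (respectively, a local minimum) of $K$.
\end{lemma}

\begin{proof}
By left invariance, we may restrict $U$ to $R_1=I_3$. Near the aligned configurations, use the coordinates $R_i=\exp(u_i^\times)\mathcal{R}(\theta_i,e_1)$, with $u_i\perp e_1$, $u_1=0$ and $\theta_1=0$. Conjugating all attitudes by $Z_1$ preserves $U$ and maps $(\theta,u)$ to $(\theta,-u)$. Therefore, uniformly in $\theta$,
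\begin{equation}\label{split}
U=m_1K(\theta)+\tfrac12H_\theta(u)+O(\|u\|^4),
\end{equation}
where $H_\theta$ is the form \eqref{hess} at the point $(\theta,0)$. This proves the ``only if'' statements. For the ``if'' statements, it suffices to show that $H_\theta(u)$ is positive definite when $\theta$ is a second-order point of $K$. Indeed, \eqref{split} then gives $U\ge m_1K+c\|u\|^2$ near $(\theta,0)$.

Let $y_i=\mathcal{R}(\theta_i,e_1)e_2$ and $z_i=\mathcal{R}(\theta_i,e_1)e_3$, and write $u_i=\alpha_iy_i+\beta_iz_i$. Then
\[
u_i^\times y_i=-\beta_ie_1,\quad u_i^\times z_i=\alpha_ie_1,\quad
(u_i^\times)^2y_i=\alpha_i\beta_iz_i-\beta_i^2y_i,\quad
(u_i^\times)^2z_i=\alpha_i\beta_iy_i-\alpha_i^2z_i .
\]
Substitute these expressions into \eqref{hess}. The coefficient of $\alpha_i\beta_i$ is a multiple of $\sum_jw_{ij}\sin(\theta_j-\theta_i)=0$. What remains is
\[
H_\theta(u)=a_1\langle u,\Delta u\rangle_d+a_2\beta^\top(\Lambda-W)\beta+a_3\alpha^\top(\Lambda-W)\alpha,
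\]
where $\Lambda$ is diagonal with entries $\sum_jw_{ij}\cos(\theta_i-\theta_j)$. This formula does not require $u_1=0$. The entries of $\Lambda$ are the diagonal entries of the Hessian of $K$, so they are nonnegative. Since $W\le D$, it follows that $\Lambda-W\ge-D$. At a critical point, left invariance puts the constant families in the kernel of the Hessian. By \eqref{gap},
\[
H_\theta(u)=H_\theta(u-\bar u)\ge(a_1\lambda_2-a_2)\|u-\bar u\|_d^2 .
\]
The coefficient is positive by \eqref{rho}, and $u-\bar u\ne0$ when $u\neq0$ and $u_1=0$.
\end{proof}

\begin{lemma}\label{le4}
Fix the edge set $\mathcal{E}$. For almost every choice of positive edge weights, all critical points of $K$ on $\{\theta_1=0\}$ are nondegenerate.
\end{lemma}

\begin{proof}
Call an edge \emph{active} if $\sin(\theta_i-\theta_j)\ne0$. For $S\subset\mathcal{V}$, let $K_S$ be the energy of the subgraph induced by $S$, taken modulo phase shifts. On the open set of phases for which the active edges connect $S$, the derivative of $\nabla K_S$ with respect to the weights is onto. By parametric transversality, for almost all weights inside $S$, the critical points of $K_S$ in this open set are nondegenerate, and hence countable.

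Now fix a partition of $\mathcal{V}$, and weights of this kind inside its parts. Consider the critical points of $K$ whose active edges have these parts as connected components. Their restrictions to the parts are critical points as above, and the phase differences on edges between parts are $0$ or $\pi$. They therefore form a countable set that does not depend on the weights between parts.

At each such point, the determinant of the Hessian is a polynomial in the weights between parts. Choose edges that join the parts in a tree. By the matrix-tree theorem, the coefficient of the product of their weights is, up to sign, the product of the Hessian determinants of the parts. This is nonzero, so the polynomial vanishes only on a null set. Fubini's theorem and a union over the partitions complete the proof.
\end{proof}

We can now state the reduction. For a phase vector $\theta$ with $\theta_1=0$, let $z_\theta$ be the state given by
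\[
R_i=R_0\,\mathcal{R}(\theta_i,v),\qquad\omega_i=0,\qquad i\in\mathcal{V}.
\]

\begin{theorem}\label{th1}
Consider the closed-loop system \eqref{plant}--\eqref{control} on an undirected connected graph, with $A_{i,j}=w_{ij}A$ for an admissible matrix $A$. Assume that
\begin{equation}\label{cond}
\frac{a_2+a_3}{a_1+a_3}<\lambda_2 .
\end{equation}
Then, for all inertia matrices, all $k_0,k_R,k_\omega>0$ and all admissible $A_{1,0}$:
\begin{enumerate}
\item The Lyapunov stable equilibria are exactly the states $z_\theta$ for which $\theta$ is a local minimum of $K$.
\item Almost every trajectory converges to a state $z_\theta$ for which $\theta$ is a second-order point of $K$. In particular, $R_i(t)v\to R_0v$ and $\omega_i(t)\to0$ for all $i\in\mathcal{V}$, from almost every initial condition.
\item The desired equilibrium is almost globally asymptotically stable if $\theta=0$ is the only second-order point of $K$, and only if $\theta=0$ is the only local minimum of $K$.
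\item If the weights lie outside a null set that depends only on $\mathcal{E}$, then the desired equilibrium is almost globally asymptotically stable if and only if the Kuramoto model on $\mathcal{G}$ is globally synchronizing.
\end{enumerate}
\end{theorem}

\begin{proof}
An aligned configuration with $R_1=R_0$ has the form $R_i=R_0\mathcal{R}(\theta_i,v)$ with $\theta_1=0$. By property (P) and Lemmas~\ref{le2} and~\ref{le3}, the second-order points of $\Phi$ are exactly the configurations of this form for which $\theta$ is a second-order point of $K$. The same holds for local minima. The first two items now follow from Lemma~\ref{le1}.

For the third item, the desired equilibrium is stable by the first item. If $K$ has no other second-order point, it attracts almost every trajectory by the second item. If $K$ has another local minimum $\theta$, then $z_\theta$ is stable, and the trajectories from a neighborhood of $z_\theta$ stay away from the desired equilibrium.

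For the last item, take weights as in Lemma~\ref{le4}. Then $K$ is a Morse function, so its second-order points are its local minima. Each local minimum attracts an open set under the gradient flow, and each of the finitely many other critical points attracts a null set. Both conditions in the third item are therefore equivalent to global synchronization of the Kuramoto model.
\end{proof}

\subsection{Sharpness}

To show that \eqref{cond} cannot be weakened much, we construct graphs whose vertices are spread over $SO(3)$, and on which it is stable for each body to take approximately its own position as its attitude. These configurations are three-dimensional analogues of the twisted states on rings \cite{wiley}. We first analyze a continuum of agents.

Integrals over $SO(3)$ are taken with respect to the Haar probability measure. Write $L^2(SO(3))=\bigoplus_{l\ge0}\mathcal{H}_l$, where $\mathcal{H}_l$ is spanned by the matrix entries of the irreducible representation $\pi_l$ of dimension $2l+1$. In particular, $\mathcal{H}_1$ consists of the linear functions of $g\in SO(3)$. A random rotation $Q$ with the same law as $Q^\top$ defines a self-adjoint operator
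\[
(Pf)(g)=\mathbb{E}f(gQ).
\]
It preserves each $\mathcal{H}_l$, on which it has the eigenvalues of $\mathbb{E}\pi_l(Q)$. We apply $P$ entrywise to maps $X:SO(3)\to\mathbb{R}^{3\times3}$, and use the inner product $\langle X,Y\rangle=\int\tr(XAY^\top)\,dg$. We call $X$ \emph{tangent} if $g^\top X(g)$ is skew-symmetric for almost every $g$. Let $\mathcal{T}$ be the space of maps $g\mapsto\Omega g+g\Omega'$ with $\Omega,\Omega'$ constant and skew-symmetric.

\begin{lemma}\label{le5}
Let $0<\gamma<2/3$ and $3\gamma/2\le\eta\le1$. Put $p=1-\gamma-\eta\gamma/5$ and $q=1-\gamma+\eta\gamma/10$, and assume that
\begin{equation}\label{stab}
4\Bigl(p+q\frac{a_2}{a_1}\Bigr)\Bigl(p+q\frac{a_3}{a_1}\Bigr)>(1+p)^2 .
\end{equation}
Then there are numbers $\ell>0$ arbitrarily close to $1-\gamma$ for which some smooth positive probability density $\phi(Q)=\phi(Q^\top)$ gives an operator $P$ with the following properties.
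\begin{enumerate}
\item $P=\ell$ on $\mathcal{H}_1$, and $P<\ell$ on $\mathcal{H}_l$ for all $l\ge2$. If $(\gamma,\eta)=(3/5,1)$, then also $P\ge-0.194$.
\item The form $\mathcal{Q}(X)=\langle X,(\ell-P)X\rangle$ is nonnegative on tangent maps, and among them vanishes only on $\mathcal{T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove both properties with $\ell=1-\gamma$ for a singular law, and smooth this law at the end. Define $\vartheta\in(0,\pi/2)$ by $1-\cos\vartheta=3\gamma/2$, and let $Q=\mathcal{R}(\vartheta,u)$. The axis $u$ is uniform on the unit sphere with probability $\eta$, and is otherwise uniform on the eight vectors $[\pm1\ \pm1\ \pm1]^\top/\sqrt3$. Since $\mathbb{E}[uu^\top]=I_3/3$, one has $\mathbb{E}Q=(1-\gamma)I_3$, that is, $P=1-\gamma$ on $\mathcal{H}_1$.

Let $l\ge2$, and let $S_1,S_2,S_3$ be the Hermitian generators of $\pi_l$. They satisfy $\sum_kS_k^2=l(l+1)I$, and $u\cdot S=\sum_ku_kS_k$ has eigenvalues $-l,\ldots,l$. By the symmetry $u\mapsto-u$, one has $\mathbb{E}\pi_l(Q)=\mathbb{E}\cos(\vartheta\,u\cdot S)$. If $l\vartheta\le\pi$, the bound $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ gives
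\[
I-\mathbb{E}\pi_l(Q)\ge\frac{2\vartheta^2l(l+1)}{3\pi^2}I\ge\frac{4\vartheta^2}{\pi^2}I>\frac{\vartheta^2}{3}I\ge\gamma I .
\]
If $l\vartheta>\pi$, put $t=\vartheta/2<\pi/4$. The average of $\pi_l(Q)$ over a uniform axis is $c_lI$, with
\[
c_l=\frac{\sin((2l+1)t)}{(2l+1)\sin t}.
\]
Since $(2l+1)\sin t>(\pi+t)(1-t^2/6)\ge\pi$, we get $I-\mathbb{E}\pi_l(Q)\ge\eta(1-1/\pi)I>\gamma I$. When $(\gamma,\eta)=(3/5,1)$, the eigenvalues of $P$ are the numbers $c_l$, with $\cos\vartheta=0.1$. Here $c_2=-0.152$, $c_3=-1.352/7>-0.194$, and $|c_l|\le1/(9\sqrt{0.45})<0.17$ for $l\ge4$. This proves the first property.

For the second property, write a tangent map as $X(g)=g\zeta(g)^\times$. As a quadratic form in $\zeta$, $\mathcal{Q}$ is invariant under the left translations $\zeta\mapsto\zeta(h\,\cdot)$. The spaces $\mathcal{H}_l^3$ are the isotypic components of this action, so they are $\mathcal{Q}$-orthogonal and can be treated separately.

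\emph{Case $l\neq1$.} The entries of $g$ are orthogonal to $\mathcal{H}_l$, so $X$ has mean zero. By the first property, $\mathcal{Q}(X)\ge0$, with equality only if $X$ is linear in $g$. In that case, write $X(g)e_k=\sum_mT_{km}g_m$, where $g_m=ge_m$ and $T_{km}\in\mathbb{R}^{3\times3}$. Tangency gives $\sum_mg_k^\top T_{km}g_m=0$ for all $g$. Replacing $g$ by $gZ_1$, $gZ_2$ and $gZ_3$ shows that each of the three terms vanishes. Hence $T_{kk}$ is skew-symmetric, and $T_{km}=t_{km}I_3$ for $m\ne k$. The off-diagonal tangency conditions become $g_m^\top(T_{kk}-T_{mm})g_k+t_{km}+t_{mk}=0$. They force $T_{kk}=T_{mm}$ and $t_{km}=-t_{mk}$, so that $X\in\mathcal{T}$.

\emph{Case $l=1$.} Write $\zeta(g)=\sum_{n=1}^3Y^ng^\top e_n$ with $Y^n\in\mathbb{R}^{3\times3}$. Then $X(g)e_k=-\sum_ng\,e_k^\times Y^ng^\top e_n$. Using $\int gTg^\top dg=\frac13\tr(T)I_3$, we obtain $\mathcal{Q}(X)=\frac13\sum_nF(Y^n)$, where
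\[
F(Y)=\sum_ka_k\,\tr\bigl((e_k^\times Y)^\top\,\mathcal{L}(e_k^\times Y)\bigr),\qquad\mathcal{L}(T)=(1-\gamma)T-\mathbb{E}[QTQ^\top].
\]
The map $\mathcal{L}$ equals $-\gamma$ on scalar matrices and $0$ on skew-symmetric matrices. It commutes with conjugation by the rotations of the cube. By Schur's lemma, it is a scalar $\alpha$ on traceless diagonal matrices, and a scalar $\beta$ on symmetric matrices with zero diagonal.

To find these scalars, note that $1-Q_{11}=\frac32\gamma(1-u_1^2)$ has mean $\gamma$ and second moment $\gamma^2(1+\eta/5)$. Taking $T=e_1e_1^\top-I_3/3$ gives $1-\gamma-\alpha=\frac32\mathbb{E}[Q_{11}^2]-\frac12$. Taking the trace of $\pi_2(Q)$ gives
\[
2(1-\gamma-\alpha)+3(1-\gamma-\beta)=1+2\cos\vartheta+2\cos2\vartheta=5-15\gamma+9\gamma^2 .
\]
Hence $\alpha=\gamma(1+3p)/2$ and $\beta=2\gamma q$. The rows of $e_1^\times Y$ are zero, minus the third row of $Y$, and the second row of $Y$. Summing over the cyclic permutations $(k,m,n)$ of $(1,2,3)$, we find
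\begin{equation}\label{F}
\begin{split}
F(Y)=\sum_{(k,m,n)}\Bigl[&\frac{\beta}{2}a_k(Y_{mm}-Y_{nn})^2+\alpha a_k(Y_{mn}^2+Y_{nm}^2)\\
&-\frac{\alpha+\gamma}{3}a_k(Y_{mn}-Y_{nm})^2+\frac{\beta}{2}(a_nY_{mn}^2+a_mY_{nm}^2)\Bigr].
\end{split}
\end{equation}
The terms in $Y_{mn}$ and $Y_{nm}$ add up to
\[
\gamma\bigl[(pa_k+qa_n)Y_{mn}^2+(1+p)a_kY_{mn}Y_{nm}+(pa_k+qa_m)Y_{nm}^2\bigr].
\]
Since $p,q>0$, this form is positive definite when $4(p+qa_m/a_k)(p+qa_n/a_k)>(1+p)^2$. The left side is smallest for $k=1$, where the inequality is \eqref{stab}. Thus $F\ge0$, with equality only on multiples of $I_3$. If $\mathcal{Q}(X)=0$, then $\zeta(g)=g^\top b$ for a constant vector $b$, and $X(g)=b^\times g$ belongs to $\mathcal{T}$.

Finally, convolve the law of $Q$ with the heat kernel of $SO(3)$ at a small time $t>0$. The new law has a smooth, positive, symmetric density, and $P$ is multiplied by $e^{-tl(l+1)}$ on $\mathcal{H}_l$. The first property persists with $\ell=e^{-2t}(1-\gamma)$, and so does the case $l\ne1$. Formula \eqref{F} holds with new values of $\gamma,\alpha,\beta$ that tend to the old ones as $t\to0$. Hence the case $l=1$ persists as well.
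\end{proof}

\begin{theorem}\label{th2}
For the closed-loop system \eqref{plant}--\eqref{control}, with any inertia matrices, any $k_0,k_R,k_\omega>0$ and any admissible $A_{1,0}$:
\begin{enumerate}
\item For every admissible $A$, there is an unweighted connected graph with
\[
\frac{1}{\lambda_2}<\frac{1}{\rho(A)}+2
\]
on which the gains $A_{i,j}=A$ produce a stable equilibrium that is not aligned.
\item There is an unweighted connected graph on which the desired equilibrium is almost globally asymptotically stable for the common gain $\diag(7,2,1)$, but not for the common gain $\diag(9,8,7)$.
\item On every connected graph that contains a cycle, there are admissible edge-dependent gains $A_{i,j}$, with all $\rho(A_{i,j})$ as small as desired, that produce a stable undesired equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first two items, we show in three steps that \eqref{stab} yields unweighted graphs with $\lambda_2$ arbitrarily close to $\gamma$ on which $U$ has a local minimum that is not aligned. Take $\phi$, $P$, $\ell$ and $\mathcal{Q}$ from Lemma~\ref{le5}. In these steps, $R$ denotes a measurable map from $SO(3)$ to $SO(3)$. Let $\iota(g)=g$, and define the compact sets
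\[
\mathcal{M}_0=\{h\iota\ |\ h\in SO(3)\},\qquad\mathcal{M}=\{h\iota h'\ |\ h,h'\in SO(3)\}.
\]

\emph{Step 1: growth away from $\mathcal{M}$.} We claim that there are $r_0,c>0$ such that
\begin{equation}\label{growth}
\mathcal{Q}(R)\ge c\,\dist(R,\mathcal{M})^2\quad\text{whenever}\quad\dist(R,\mathcal{M}_0)\le r_0 .
\end{equation}
Otherwise, after left rotations, there are maps $R^n\to\iota$ with $\mathcal{Q}(R^n)<t_n^2/n$, where $t_n=\dist(R^n,\mathcal{M})>0$. Let $S^n\in\mathcal{M}$ be a nearest point, and put $X^n=(R^n-S^n)/t_n$. Then $S^n\to\iota$ uniformly. Since $(\ell-P)S^n=0$, one has $\ell-\langle X^n,PX^n\rangle=\mathcal{Q}(X^n)<1/n$.

Let $X$ be a weak limit of a subsequence of $X^n$, so that $\|X\|\le1$. The operator $P$ is compact, and hence $\langle X,PX\rangle\ge\ell$. Thus $X\ne0$ and $\mathcal{Q}(X)\le0$. The orthogonality of $R^n$ and $S^n$ gives
\[
(S^n)^\top X^n+(X^n)^\top S^n=-t_n(X^n)^\top X^n\to0\quad\text{in }L^1,
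\]
so $X$ is tangent. Since $S^n$ is a nearest point, $X^n$ is orthogonal to $\Omega S^n+S^n\Omega'$ for all skew-symmetric $\Omega,\Omega'$. Hence $X\perp\mathcal{T}$, which contradicts Lemma~\ref{le5}.

\emph{Step 2: an energy barrier around $\mathcal{M}_0$.} The form $\mathcal{Q}$ vanishes on all of $\mathcal{M}$, and we remove this degeneracy by perturbing the density. For small $\delta>0$, the function $\phi_\delta(Q)=\phi(Q)+3\delta\,\tr(AQ)$ is again a positive symmetric probability density. Write its operator as $P_\delta=P+\delta P'$, and let $\Theta(R)=\tr(A^2)-\langle R,P'R\rangle$. From $3\int Q\,\tr(AQ)\,dQ=A$, we get
\[
\Theta(h\iota h')=\tfrac12\|h'Ah'^\top-A\|_F^2 .
\]
The eigenvalues of $A$ are distinct. Therefore, on $\mathcal{M}$, the function $\Theta$ vanishes only on the four disjoint compact sets $\mathcal{M}_0$ and $\mathcal{M}_0Z_k$, $k=1,2,3$.

Fix $r\in(0,r_0]$ with $r^2<2a_1$ and $2r<\min_k\dist(\mathcal{M}_0,\mathcal{M}_0Z_k)$. Let $\Sigma$ be the set of maps $R$ with $\dist(R,\mathcal{M}_0)=r$. The function $\Theta$ is bounded and Lipschitz on rotation-valued maps, and it has a positive minimum on $\{S\in\mathcal{M}\ |\ r/2\le\dist(S,\mathcal{M}_0)\le3r/2\}$. Hence, for some $r'\in(0,r/2)$, it is bounded below by a positive constant on the part of $\Sigma$ within distance $r'$ of $\mathcal{M}$. By \eqref{growth}, $\mathcal{Q}\ge0$ on that part, and $\mathcal{Q}\ge cr'^2$ on the rest of $\Sigma$. For every sufficiently small $\delta>0$, it follows that
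\begin{equation}\label{barrier}
\inf_{\Sigma}\,(\mathcal{Q}+\delta\Theta)>0=(\mathcal{Q}+\delta\Theta)(\iota).
\end{equation}
Since $\|R\|^2=\tr(A)$, the function $(\mathcal{Q}+\delta\Theta)(R)$ differs from $-\langle R,P_\delta R\rangle$ by a constant.

\emph{Step 3: finite graphs.} Along a sequence $N\to\infty$, partition $SO(3)$ into $N$ cells of measure $1/N$ whose largest diameter tends to zero, and choose a point $g^i$ in the $i$-th cell. Let $M=\max\phi_\delta$, and join each pair $i\ne j$ independently with probability $\phi_\delta((g^i)^\top g^j)/M$. With probability tending to one, $\|W-\mathbb{E}W\|=O(\sqrt N)$ in operator norm \cite[Section 4.4]{vershynin}, and $\max_i|d_i-N/M|=o(N)$ by Hoeffding's inequality. Fix graphs with these properties.

Let $P_N$ be the integral operator whose kernel equals $Mw_{ij}$ on the product of the $i$-th and $j$-th cells. Since $\phi_\delta$ is uniformly continuous, $P_N\to P_\delta$ in operator norm. The nonzero eigenvalues of $P_N$ are those of $MW/N$, which differs from $D^{-1/2}WD^{-1/2}$ by $o(1)$ in norm. By the min-max principle, $\lambda_2$ is as close to $\gamma$ as we wish if $\ell$ is close to $1-\gamma$, $\delta$ is small and $N$ is large. In particular, the graph is connected. If $(\gamma,\eta)=(3/5,1)$, we can also ensure $\lambda_N<1.195$.

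Identify a configuration with the map that equals $R_i$ on the $i$-th cell. Then $2MN^{-2}U(R)$ differs from $-\langle R,P_NR\rangle$ by a constant. The configurations $R_i=g^i$ converge to $\iota$. By \eqref{barrier}, for large $N$, a minimizer of $U$ over the compact set of configurations with $\dist(R,\mathcal{M}_0)\le r$ satisfies $\dist(R,\mathcal{M}_0)<r$. It is therefore a local minimum of $U$. It is not aligned, because $R(g)e_1\equiv x$ implies
\[
\|R-h\iota\|^2\ge a_1\int\|x-hge_1\|^2\,dg=2a_1>r^2\quad\text{for all }h\in SO(3).
\]
After a common left rotation that makes $R_1=R_0$, it gives a stable equilibrium by (P) and Lemma~\ref{le1}.

We now prove the first item. Let $\gamma=\rho/(1+2\rho)<1/3$ and $\eta=3\gamma/2$. Then $p=1-\gamma-0.3\gamma^2$ and $q>1-\gamma$, so that $pq>1-2\gamma=\gamma/\rho$. Since $(a_2+a_3)/a_1>\rho$, the left side of \eqref{stab} exceeds $4p^2+4pq\rho>4p^2+4\gamma$. On the other hand,
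\[
(1+p)^2-4p^2=(1-p)(1+3p)\le\gamma(1+0.3\gamma)(4-3\gamma)<4\gamma .
\]
Thus \eqref{stab} holds. By continuity, it also holds for a slightly larger $\gamma$, with $\eta=3\gamma/2$. The construction then gives a graph with $\lambda_2>\rho/(1+2\rho)$, as required.

For the second item, let $A=\diag(9,8,7)$ and $(\gamma,\eta)=(3/5,1)$. Then $p=0.28$ and $q=0.46$. The left side of \eqref{stab} exceeds $1.75$, and the right side is $1.6384$. We obtain a graph with $\lambda_2>0.599$ and $\lambda_N<1.195<2\lambda_2$ on which this gain produces a stable undesired equilibrium. By (K1), $\theta=0$ is the only second-order point of $K$ on this graph. The gain $\diag(7,2,1)$ has $\rho=3/8<\lambda_2$, so it gives almost global asymptotic stability by Theorem~\ref{th1}.

For the last item, cut a cycle into three arcs and extend them to a partition $\mathcal{V}_1,\mathcal{V}_2,\mathcal{V}_3$ of $\mathcal{V}$ into connected, pairwise adjacent sets. Set $R_i=Z_k$ for $i\in\mathcal{V}_k$. Inside the parts, fix any diagonal admissible gains with $\rho$ as small as desired. On the edges between $\mathcal{V}_m$ and $\mathcal{V}_n$, use
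\[
A_{i,j}=e_ke_k^\top+\epsilon\,\diag(1,2,3),\qquad\{k,m,n\}=\{1,2,3\}.
\]
These gains are admissible for small $\epsilon>0$, with $\rho(A_{i,j})=O(\epsilon)$. All the matrices $M_{ij}=R_iA_{i,j}R_j^\top$ are diagonal. Hence $R$ is critical for $U$, and \eqref{hess} becomes
\[
H(\xi)=\sum_{\{i,j\}\in\mathcal{E}}(\xi_i-\xi_j)^\top\bigl(\tr(M_{ij})I_3-M_{ij}\bigr)(\xi_i-\xi_j).
\]
At $\epsilon=0$, one has $M_{ij}=e_ke_k^\top$ on the edges between parts, and every term is nonnegative. If $H(\xi)=0$, then $\xi$ is constant on each part, and the three cyclic differences of these constants are parallel to $e_1$, $e_2$ and $e_3$. They sum to zero, so they all vanish. Thus $H$ is positive definite on $\{\xi_1=0\}$, and remains so for small $\epsilon>0$. The configuration is then a local minimum of $U$, and (P) and Lemma~\ref{le1} complete the proof.
\end{proof}

Together with \cite[Theorem 1]{li}, the last item shows that trees are exactly the connected graphs on which \eqref{control} is almost globally stabilizing for every admissible choice of gains.

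\section{Examples}\label{sec5}

Every unweighted connected graph satisfies $\lambda_2\ge1/(\mathrm{diam}(\mathcal{G})\sum_id_i)>N^{-3}$ \cite[Lemma 1.9]{chung}. A gain satisfying \eqref{cond} can therefore be chosen from an upper bound on $N$ alone. By Theorem~\ref{th2}, no single admissible gain aligns the axes almost globally on all graphs. On well-connected graphs, however, a moderate fixed gain such as $\diag(7,2,1)$ is enough.

\begin{corollary}\label{co1}
Consider \eqref{plant}--\eqref{control} on an unweighted connected graph, with $A_{i,j}=A$ admissible and $\rho(A)\le3/8$.
\begin{enumerate}
\item If $\lambda_N<2\lambda_2$, then the desired equilibrium is almost globally asymptotically stable. The constant $2$ cannot be increased.
\item If the minimum degree is at least $\frac34(N-1)$, then the desired equilibrium is almost globally asymptotically stable.
\item If the minimum degree is at least $\mu_0(N-1)$, with $\mu_0=0.6929077\ldots$ as in (K2), then the desired equilibrium is the only stable equilibrium. The constant $\mu_0$ cannot be decreased.
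\end{enumerate}
\end{corollary}

\begin{proof}
Since $\lambda_N>1$, every graph with $\lambda_N\le\frac83\lambda_2$ has $\lambda_2>3/8$ and satisfies \eqref{cond}. Both parts of the first item follow from (K1) and Theorem~\ref{th1}.

Suppose that the minimum degree is at least $\mu(N-1)$, with $\mu\ge11/16$. The Laplacian of the complement graph has norm at most $2(1-\mu)(N-1)$. Hence the nonzero eigenvalues of $D-W$ lie in $[(2\mu-1)(N-1)+1,\,N]$. Since $d_i\le N-1$, it follows that $\lambda_2>2\mu-1\ge3/8$, and \eqref{cond} holds. For $\mu=3/4$, the ratio of the endpoints of this interval is less than $2$, so (K1) and Theorem~\ref{th1} give the second item. Since $11/16<\mu_0$, the first item of Theorem~\ref{th1} applies on both sides of the threshold in (K2). This gives the third item.
\end{proof}

\section{Conclusion}\label{sec6}

We have shown that a common gain matrix with $\rho(A)<\lambda_2$ leaves the control law of \cite{li} with exactly the stable equilibria of the Kuramoto model, on any undirected connected graph and for arbitrary inertia matrices. For every admissible $A$, the infimum of $1/\lambda_2$ over the graphs with a stable non-aligned equilibrium lies between $1/\rho(A)$ and $1/\rho(A)+2$. Its exact value remains open. Our results also do not decide whether a degenerate saddle of $K$ can attract a set of positive measure under the rigid body dynamics. For this reason, when the degree fraction lies between $\mu_0$ and $3/4$, Corollary~\ref{co1} gives uniqueness of the stable equilibrium but not almost global convergence to it.

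\begin{thebibliography}{99}

\bibitem{bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, 2000.

\bibitem{markdahl} J.~Markdahl, ``Synchronization on Riemannian manifolds: Multiply connected implies multistable,'' \emph{IEEE Trans. Automat. Control}, vol.~66, 2021.

\bibitem{li} Y.~Li, J.~Feng, and A.~Tayebi, ``A leader-follower approach for the attitude synchronization of multiple rigid body systems on $SO(3)$,'' arXiv:2601.19086, 2026.

\bibitem{li2} Y.~Li, J.~Feng, and A.~Tayebi, ``Leader-follower attitude synchronization of rigid-body systems on $SO(3)$,'' arXiv:2609.25580, 2026.

\bibitem{afshari} M.~Afshari, M.~Boughellaba, and A.~Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752, 2026.

\bibitem{tron} R.~Tron, B.~Afsari, and R.~Vidal, ``Intrinsic consensus on $SO(3)$ with almost-global convergence,'' in \emph{Proc. 51st IEEE Conf. Decision and Control}, 2012.

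\bibitem{sphere} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves, ``Almost global consensus on the $n$-sphere,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.

\bibitem{mcraeboumal} A.~D. McRae and N.~Boumal, ``Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs,'' \emph{SIAM J. Optim.}, vol.~34, 2024.

\bibitem{ling} S.~Ling, ``Improved global landscape guarantees for low-rank factorization in synchronization,'' arXiv:2601.20292, 2026.

\bibitem{rakoto} F.~Rakoto Endor and I.~Waldspurger, ``Benign landscape for Burer-Monteiro factorizations of MaxCut-type semidefinite programs,'' arXiv preprint, 2024.

\bibitem{mcrae} A.~D. McRae, ``Benign landscapes for synchronization on spheres via normalized Laplacian matrices,'' arXiv:2503.18801, 2025.

\bibitem{kst} M.~Kassabov, S.~H. Strogatz, and A.~Townsend, ``Sufficiently dense Kuramoto networks are globally synchronizing,'' \emph{Chaos}, vol.~31, 073135, 2021.

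\bibitem{okeeffe1} K.~P. O'Keeffe, ``Beyond 11/16: dense Kuramoto networks that resist synchrony,'' arXiv:2610.21271, 2026.

\bibitem{okeeffe2} K.~P. O'Keeffe, ``The critical connectivity of Kuramoto networks is 0.6929077\ldots,'' arXiv:2612.25900, 2026.

\bibitem{deville} L.~DeVille, ``Synchronization and stability for quantum Kuramoto,'' \emph{J. Stat. Phys.}, vol.~174, 2019.

\bibitem{haraux} A.~Haraux and M.~A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol.~144, 1998.

\bibitem{absil} P.-A. Absil and K.~Kurdyka, ``On the stable equilibrium points of gradient systems,'' \emph{Systems \& Control Letters}, vol.~55, 2006.

\bibitem{shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{leung} P.-F. Leung, ``On the stability of harmonic maps,'' in \emph{Harmonic Maps}, Lecture Notes in Mathematics, vol.~949. Springer, 1982.

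\bibitem{wiley} D.~A. Wiley, S.~H. Strogatz, and M.~Girvan, ``The size of the sync basin,'' \emph{Chaos}, vol.~16, 015103, 2006.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{chung} F.~R.~K. Chung, \emph{Spectral Graph Theory}. American Mathematical Society, 1997.

\end{thebibliography}

\end{document}
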